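# Stochastic Gradient Barker Dynamics on Log-Concave Targets: Coordinate Flips Can Diverge, Isotropic Flips Need No Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient Barker dynamics uses the gradient only to choose the signs of random increments, and is therefore expected to tolerate arbitrarily steep targets. We show that its usual coordinate-wise form does not. Even with exact gradients, it diverges for every step-size on a smooth, strongly log-concave target in $\mathbb R^3$.

We then replace the coordinate axes by independent Gaussian directions. The potential may be any finite convex function, with gradients that carry noise of bounded variance or are subsampled from convex losses. We bound the time-averaged total variation error without any condition on the size, growth or regularity of the gradient. The target enters only through its dimension and second moments.

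For strongly convex losses and small step-size $\sigma$, the invariant distribution has bias $O(\sqrt{\sigma\log(1/\sigma)})$ in total variation and in Wasserstein distance. The exponent $1/2$ is sharp for this algorithm, already in dimension two. In the same setting, with the scale and noise parameters fixed, $O(d\log^2 d)$ gradients give any fixed per-coordinate Wasserstein accuracy, while every first-order algorithm needs order $d$.

## 1 Introduction

Stochastic gradient MCMC methods [21] are usually run with a fixed step-size and no accept-reject step. Their output is biased, and the bias can be very sensitive to the shape of the posterior. Strong skewness, extreme covariates and exponential link functions all create regions where the gradient is enormous. Langevin-based schemes overshoot in such regions and can be transient [16].

The Barker proposal [10] draws an increment of moderate size and lets the gradient decide only its sign. Mauri and Zanella [13] turned it into the stochastic gradient Barker dynamics algorithm (SGBD). In their experiments, the bias of SGBD stays small as the target becomes more and more skewed. Their theory concerns a single sign flip, and they leave open how the invariant distribution depends on the step-size. The experiments suggest a strong property: once the step is small relative to the width of the posterior, the error should be small *however steep the posterior is*.

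Existing guarantees for explicit unadjusted schemes do not have this form. The analysis of the unadjusted Barker algorithm in [7] imposes regularity and tail conditions on the drift. Bounds for tamed Langevin algorithms [3, 12] depend on polynomial growth constants. Bounds for non-smooth convex potentials [5, 9, 17] need a Lipschitz or growth bound, or handle the steep part by a projection or a proximal map. The high-accuracy stochastic gradient sampler of [4] assumes a Hölder continuous gradient or a Lipschitz potential. Geometric random walks [11] cover all log-concave targets to high accuracy, but they evaluate the full density at every step.

In this paper we determine whether Barker dynamics has the suggested property on log-concave targets. The answer depends on the directions along which the signs are flipped.

- **Coordinate directions fail.** With exact gradients, SGBD can diverge on a Poisson regression with three observations and a Gaussian prior. On another strongly log-concave target it diverges for all step-sizes (Theorem 1).
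- **Gaussian directions succeed.** For every finite convex potential, with noise of bounded variance or minibatches of convex losses, the time-averaged error has a bound free of smoothness and growth constants (Theorem 2). For strongly convex losses and small steps, the same holds for the invariant distribution, whose bias is of order $\sqrt\sigma$ up to a logarithm (Theorem 3).
- **Two features of the bound are optimal.** The order $\sqrt\sigma$ is attained in dimension two (Proposition 1). At fixed per-coordinate accuracy, scale and noise, the cost is nearly linear in the dimension, and no first-order algorithm has sublinear cost (Corollary 1 and Proposition 2).

Our upper bounds follow the optimization view of Langevin algorithms due to Durmus, Majewski and Miasojedow [5]. Their argument fails here, because the chain may visit points where the potential is arbitrarily large. We charge a bounded cost for each such visit and show that the visits are rare.

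## 2 Analytical Setting

The target is $\pi(\theta)=e^{-U(\theta)}/Z$, where $U:\mathbb R^d\to\mathbb R$ is convex and $Z<\infty$. We normalize $U$ so that $\min U=U(\theta_*)=0$. We denote by $\bar\theta$ the mean of $\pi$ and by $s^2$ the smallest eigenvalue of its covariance matrix. A steep wall need not make $s$ small: for example, $s^2=1-2/\pi\approx0.36$ for a half-normal distribution.

At each iteration the algorithm receives a fresh estimate $\hat\nabla U(\theta)$. All random objects are assumed jointly measurable.

**Condition 1.** *The estimate has the form $\hat\nabla U(\theta)=v+\eta$. Here $v$ is a subgradient at $\theta$ of a random convex function $f$, whose law does not depend on $\theta$, and*

$$\mathbb E f=U,\qquad 0\le f\le MU,\qquad \mathbb E\eta=0,\qquad \mathbb E|\eta|^2\le\tau^2 .$$

*The noise $\eta$ may depend on $\theta$ and on $f$.*

Exact gradients correspond to $M=1$ and $\tau=0$. Any unbiased estimate with bounded variance satisfies the condition with $f=U$ and $M=1$.

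The condition also covers minibatches whose variance is unbounded. Let $U=\sum_{i=1}^NU_i$ up to a constant, with each $U_i$ convex and differentiable. Let $\hat\nabla U=\frac Nn\sum_{i\in\mathcal S_n}\nabla U_i$, where $\mathcal S_n$ is a minibatch of size $n$ drawn without replacement. Take

$$f(\theta)=\frac Nn\sum_{i\in\mathcal S_n}\big\{U_i(\theta)-U_i(\theta_*)-\nabla U_i(\theta_*)\cdot(\theta-\theta_*)\big\},\qquad \eta=\frac Nn\sum_{i\in\mathcal S_n}\nabla U_i(\theta_*).$$

Then $M=N/n$, and $\tau^2$ is the minibatch variance *at the mode only*.

Some results need a second condition. It holds, for instance, when a Gaussian prior with precision $\alpha$ is shared equally among the $U_i$.

**Condition 2.** *Almost surely, $f$ is $\alpha$-strongly convex, where $\alpha>0$.*

We write $\|\cdot\|_{TV}$ for the total variation distance and $\mathcal W_2$ for the quadratic Wasserstein distance. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

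## 3 The Coordinate-wise Barker Dynamics Algorithm

SGBD draws independent scalar increments $z_1,\dots,z_d$. It adds $z_j$ to the $j$-th coordinate with probability $1/(1+\exp(z_j\hat\partial_jU(\theta)))$, and subtracts it otherwise. In this section $z_j/\sigma$ may have any fixed law with finite variance and a bounded, continuous, positive density. This includes the choice $N(1,0.1^2)$ of [13]. We use exact gradients, for which the vanilla and corrected versions of SGBD coincide.

Consider the potentials on $\mathbb R^3$ given, up to a constant, by

$$U(\theta)=\frac{|\theta|^2}2+\sum_{j=1}^3\psi(4\theta_j-\theta_1-\theta_2-\theta_3).\tag{1}$$

With $\psi(y)=e^{\Lambda y}$, this is a Poisson regression with three zero counts, covariates of size $\Lambda$ and a standard normal prior.

**Theorem 1.** *Run coordinate-wise SGBD with exact gradients on (1), in either of the following cases:*

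*(i) $\psi(y)=e^{\Lambda y}$ and $\Lambda\sigma\ge C$, where $C$ depends only on the law of $z_j/\sigma$;*

*(ii) $\psi(y)=\exp(e^y)$ and $\sigma>0$ is arbitrary.*

*Then $|\theta^{(k)}|\to\infty$ almost surely, from every starting point. In particular, there is no invariant distribution.*

All proofs are in the appendix. The cause of the divergence is that, for large gradients, the mean step points along the vector of signs of $-\nabla U$. Every such step is a descent direction, but in (1) three of them combine into an ascent direction. Related counterexamples for sign-based optimization appear in [8].

## 4 The Isotropic Stochastic Gradient Barker Dynamics Algorithm

To keep the mean step parallel to the gradient, we flip $m$ independent Gaussian vectors, where $1\le m\le d$. We call the result isotropic SGBD (i-SGBD).

**Algorithm 1: Isotropic Stochastic Gradient Barker Dynamics**

> **Input:** $\theta^{(0)},\sigma,m$. For $k=1,\dots,T$:
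>
> 1. Compute $u=\hat\nabla U(\theta^{(k-1)})$.
> 2. Draw $z_1,\dots,z_m$ independently from $N(0,\sigma^2I_d/m)$.
> 3. For each $j$ independently, set $b_j=1$ with probability $1/(1+e^{z_j\cdot u})$, and $b_j=-1$ otherwise.
> 4. Set $\theta^{(k)}=\theta^{(k-1)}+\sum_jb_jz_j$.

The case $m=1$ is the two-move variant discussed and set aside in [10, 13]. Our default is $m=d$. Like SGBD, it chooses among $2^d$ moves of length of order $\sigma\sqrt d$, whatever the size of the gradient. The part of the move orthogonal to $u$ is a single Gaussian vector, so an iteration can be implemented with one gradient and $O(d)$ further operations. Randomizing the directions of the Barker proposal is not a new idea: Vu, Livingstone and Samartsidis [20] use a random orthonormal frame within a Metropolis–Hastings algorithm.

The error is governed by the relative step-size

$$h=\frac{\sigma d}{s\sqrt m}.$$

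For $m=d$, this is the step length $\sigma\sqrt d$ divided by the smallest standard deviation of the target. We write $\mu_k$ for the law of $\theta^{(k)}$.

### 4.1 General log-concave targets

**Theorem 2.** *Assume Condition 1, and let $R^2=\int|\theta-\theta^{(0)}|^2\,\pi(d\theta)$. For all $\sigma>0$ and $T\ge2$,*

$$\frac1T\sum_{k=1}^T\|\mu_k-\pi\|_{TV}^2\le\frac{R^2}{T\sigma^2}+CMh\,(d+s\tau)\log T+C\tau\sqrt{h\,d\,T\sigma^2}.$$

By convexity, the same bound holds for the squared error of an iterate chosen uniformly at random. The right-hand side becomes arbitrarily small if we first take $T\sigma^2$ large and then $\sigma$ small. A single choice of $\sigma$ and $T$ therefore works for all problems with given $d,s,R,M,\tau$. The number of iterations needed for accuracy $\varepsilon$ is polynomial in $d$, $R/s$, $M$, $\tau R$ and $1/\varepsilon$.

### 4.2 The invariant distribution

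Under Condition 2, define the noise level per coordinate and the error parameter by

$$\kappa=\frac{\tau^2}{\alpha d},\qquad \mathcal E=M(1+\kappa)\,h\,\log\frac1{\alpha\sigma^2}.$$

**Theorem 3.** *Assume Conditions 1 and 2, and $(1+\kappa)h\le c$. Then i-SGBD has a unique invariant distribution $\pi_\sigma$ and converges to it in total variation from every starting point. Moreover,*

$$\alpha\,\mathcal W_2^2(\pi_\sigma,\pi)+\|\pi_\sigma-\pi\|_{TV}^2\le C\,d\,\mathcal E.\tag{2}$$

*If also $\alpha|\theta^{(0)}-\theta_*|^2\le d$, then for every $T$,*

$$\frac\alpha d\,\mathcal W_2^2(\mu_T,\pi)\le6e^{-\alpha\sigma^2T/4}+C\,\mathcal E\,(1+\alpha\sigma^2T).\tag{3}$$

Taking $\alpha\sigma^2T$ of order $\log(1/\varepsilon)$ in (3), and then $\mathcal E$ of order $\varepsilon^2/\log(1/\varepsilon)$, gives the cost of the algorithm.

**Corollary 1.** *Assume Conditions 1 and 2, $m=d$, $\alpha|\theta^{(0)}-\theta_*|^2\le d$ and $\varepsilon\le1/2$. For a suitable step-size, $\mathcal W_2(\mu_T,\pi)\le\varepsilon\sqrt{d/\alpha}$ with $T$ of order*

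$$\frac{M^2(1+\kappa)^2}{\alpha s^2\,\varepsilon^4}\,d,$$

*up to logarithmic factors. For fixed $M,\kappa,\alpha s^2$ and $\varepsilon$, one can take $T=O(d\log^2d)$.*

### 4.3 Limits of i-SGBD

For smooth targets, one expects an unadjusted scheme to have bias of order $\sigma^2$. Without smoothness, the much larger order $\sqrt\sigma$ in (2) does occur.

**Proposition 1.** *Let $d=m=2$ and use exact gradients. For every sufficiently small $\sigma$, there is a continuously differentiable, $1$-strongly convex $U$ with $s\ge1/3$ such that*

$$\min\big\{\mathcal W_2(\pi_\sigma,\pi),\ \|\pi_\sigma-\pi\|_{TV}\big\}\ge c\sqrt\sigma .$$

The example is a steep wall around a disc. At distance $\sigma$ outside the disc, convexity still allows the gradient to deviate from the normal by an angle of order $\sqrt\sigma$.

The next bound applies to every algorithm, including those with memory, momentum or an accept-reject step.

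**Proposition 2.** *Suppose a randomized algorithm makes at most $T$ adaptive queries, each returning the exact value and a subgradient of $U$. Suppose its output law is within $\sqrt d/4$ of $\pi$ in $\mathcal W_2$, for every $1$-strongly convex $U$ with $\theta_*=0$ and $s\ge1/2$, and for every choice of subgradients. Then $T\ge d/16$.*

The dependence on $d$ in Corollary 1 is thus optimal up to a factor $\log^2d$.

## 5 Examples

### 5.1 Skew-normal targets

Let $\pi(\theta)=2\phi(\theta)\Phi(\gamma\theta)$ on $\mathbb R$, with additive gradient noise of variance at most one, as in the toy example of [13]. Then $\alpha=M=1$, $\kappa\le1$ and $s^2\ge1-2/\pi$ for every $\gamma$. In dimension one, Algorithm 1 is vanilla SGBD with centered Gaussian increments. For small $\sigma$, Theorem 3 gives

$$\sup_{\gamma\in\mathbb R}\mathcal W_2(\pi_\sigma,\pi)\le C\sqrt{\sigma\log(1/\sigma)}.$$

For these increments, this proves the robustness to skewness observed in [13].

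### 5.2 Regression with extreme covariates

As $\Lambda\to\infty$, the Poisson posterior of Theorem 1 tends to a standard normal distribution restricted to a cone with nonempty interior. Hence $s$ is bounded below over $\Lambda\ge1$. With exact gradients and small $\sigma$, the bias of i-SGBD is at most $C\sqrt{\sigma\log(1/\sigma)}$ for all such $\Lambda$. Coordinate-wise SGBD diverges once $\Lambda\ge C/\sigma$.

Next, consider logistic regression with a standard normal prior and minibatches of size $n$. Each $U_i$ is nonnegative, and $\sum_iU_i(0)=N\log2$. Applying inequality (4) of the appendix to each $U_i$ at $\theta_*$ and summing gives

$$\tau\le\frac Nn\sum_i|\nabla U_i(\theta_*)|\le\frac{36N(N+d)}{ns}.$$

Theorem 3 therefore gives a bound that depends on the covariates only through $s$. It applies with arbitrarily large outliers and with minibatches of size one.

## 6 Conclusion

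Controlling the size of the increments is not enough to make Barker dynamics robust. With Gaussian directions, the gradient only shifts the move along its own direction. On log-concave targets, the error is then controlled by the ratio of the step length to the width of the target.

Our bounds require $h$ to be small. They do not address the experiments of [13] in which the step exceeds the smallest posterior scale. Propositions 1 and 2 treat $\sigma$ and $d$ separately, so the sharp joint dependence on $\sigma$, $d$ and $M$ remains open. Bimodal increments and targets that are not log-concave are also not covered by the upper bounds.

## A Appendix

### A.1 Miscellaneous

Let $P$ be the transition kernel of Algorithm 1 and $\xi=\sum_jb_jz_j$ its increment. We write

$$\lambda=\frac\sigma{\sqrt m}=\frac{hs}d,\qquad \rho(x)=|x-\bar\theta|^2,\qquad w(\mu)=\mathcal W_2(\mu,\pi),\qquad H(\mu)=\int\mu\log\mu .$$

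Note that $h\ge\sigma\sqrt d/s$. The function

$$q(x)=\mathbb E\min(1,\lambda|v|),$$

with $v$ evaluated at $x$, measures how far the flips are saturated. When Condition 2 is not assumed, we set $\alpha=0$.

We use four published results.

- **(F1)** [11, Lemmas 5.4 and 5.5]. A real log-concave random variable with standard deviation $s$ has density at most $1/s$. It exceeds its mean with probability at least $1/e$.
- **(F2)** [18]. For a law $\mu$ on $\mathbb R$, $\mathcal W_2^2(\mu,N(a,1))\le2\,\mathrm{KL}(\mu\,|\,N(a,1))$.
- **(F3)** [1; 5, Lemma 5]. If $\mu$ has a finite second moment and $\nu=\mu*N(0,\sigma^2I)$, then $w(\nu)^2\le w(\mu)^2+\sigma^2\{H(\pi)-H(\nu)\}$.
- **(F4)** [14, Theorems 11.3.4 and 13.0.1]. Consider an irreducible aperiodic chain for which compact sets are small. Suppose that, for some finite $\Gamma\ge0$, $P\Gamma-\Gamma$ is bounded above and is at most $-1$ outside a compact set. Then the chain has a unique invariant distribution and converges to it in total variation from every point.

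### A.2 Proofs

#### A.2.1 Proof of Theorem 1

Put $S=\theta_1+\theta_2+\theta_3$, $y_j=4\theta_j-S$ and $y^*=\max_jy_j$. Since $\sum_jy_j=S$, we have $y^*\ge S/3$ and $\theta_j=(y_j+S)/4\le y^*$.

Let $\beta=\mathbb E|z_1|$. Given the current state, the three coordinate increments are independent, with densities bounded by a constant times $1/\sigma$. The mean of the $j$-th increment is $-\mathbb E[z_j\tanh(z_j\partial_jU/2)]$. It is at least $-\beta$, and tends to $\beta$ as $\partial_jU\to-\infty$.

Let $\mathcal T$ be the set where two coordinates differ by less than $\delta$. By the density bound, we can choose $\delta$ proportional to $\sigma$ so that, from any state, the next state lies in $\mathcal T$ with probability at most $1/16$.

In both cases of the theorem, $\psi'(y-4\delta)\le\psi'(y)/6$ for large $y$, and $\psi'(y)/y\to\infty$. Suppose that $\theta\notin\mathcal T$ and $S$ is large. The two indices $j$ with $y_j<y^*$ then satisfy

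$$\partial_jU=\theta_j+4\psi'(y_j)-\sum_i\psi'(y_i)\le y^*+3\psi'(y_j)-\psi'(y^*)\le y^*-\tfrac12\psi'(y^*).$$

The right-hand side tends to $-\infty$ as $S\to\infty$. So there is $S_0$ such that, on $\{S\ge S_0\}\setminus\mathcal T$, the mean increment of $S$ is at least $3\beta/4$. On $\mathcal T$ it is at least $-3\beta$. It follows that $\tilde S=S-4\beta\mathbf 1_{\mathcal T}$ has mean increment at least $\beta/2$ on all of $\{S\ge S_0\}$.

The martingale part $Q_k$ of $\tilde S(\theta^{(k)})$ has increments of uniformly bounded variance. Doob's inequality on dyadic blocks gives a $K$ such that, from any starting point, with probability at least $1/2$,

$$|Q_k|\le K+\beta k/4\quad\text{for all }k.$$

If initially $S\ge S_0+K+4\beta$, then on this event induction gives $S(\theta^{(k)})\ge S_0+\beta k/4$ for all $k$.

From a compact set, one step reaches $\{S\ge S_0+K+4\beta\}$ with probability bounded below. Hence $g(x)=\mathbb P_x(|\theta^{(k)}|\to\infty)$ is bounded away from zero on compact sets. By Lévy's zero-one law, $g(\theta^{(k)})\to0$ almost surely on the event that the chain does not diverge. On that event the chain visits some compact set infinitely often, so the event has probability zero. □

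#### A.2.2 The target and the increment

**Lemma 1.** *We have $\pi(U)\le d$ and $\pi(e^{U/2})\le2^d$. If $f\ge0$ is convex and $v$ is a subgradient of $f$ at $x$, then*

$$v\cdot(x-\bar\theta)\ge f(x)+\frac s9|v|-4\pi(f).\tag{4}$$

*If $h\le1$, then $Z\ge(c\sigma)^d$. Under Conditions 1 and 2, $\alpha s^2\le2$, $\alpha\rho\le4f+4d$ and $\alpha\rho\le4U+4d$.*

*Proof.* For $0<\beta<1$, convexity gives $U(\theta_*+\beta y)\le\beta U(\theta_*+y)$. Therefore $\pi(e^{(1-\beta)U})\le\beta^{-d}$. Taking $\beta=1/2$ gives the exponential bound. Jensen's inequality and $\beta\uparrow1$ give $\pi(U)\le d$.

By (F1), the set $\{y:v\cdot(y-\bar\theta)\ge s|v|/9\}$ has probability at least $1/e-1/9>1/4$. On this set,

$$f(y)\ge f(x)+\frac s9|v|-v\cdot(x-\bar\theta).$$

Since $f\ge0$, (4) follows.

Applying (4) to $U$ shows that $U\le4d$ on the ball of radius $s/9$ around $\bar\theta$. When $h\le1$, this ball contains a cube of side $2s/(9\sqrt d)\ge2\sigma/9$. This gives the bound on $Z$.

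Under Conditions 1 and 2, $f$ and $U$ attain their minimum $0$ at $\theta_*$, so both are at least $\alpha|\cdot-\theta_*|^2/2$. Thus $\alpha\,\pi(|\cdot-\theta_*|^2)\le2d$. This implies $\alpha s^2\le2$ and $\alpha|\bar\theta-\theta_*|^2\le2d$, and hence the bounds on $\alpha\rho$. □

**Lemma 2.** *Condition on $\hat\nabla U=u$, and put $t=\lambda|u|$ and $\bar t=\min(1,t)$. Let $a(t)=\mathbb E\,\mathrm{sech}^2(tG/2)$ with $G\sim N(0,1)$, and let $F(u)=a(\lambda|u|)u$.*

*(a) We have $\mathbb E\xi=-\frac{\sigma^2}2F(u)$ and*

$$\frac c{1+t}\le a(t)\le\frac C{1+t},\qquad 0\le1-a(t)\le\bar t,\qquad \|DF(u)\|\le\frac C{1+t},\qquad \|DF(u)-I\|\le C\bar t .$$

*(b) We have $\mathbb E|\xi|^2\le d\sigma^2(1+\bar t^2)$ and $\mathbb E|\xi|^8\le C(d\sigma^2)^4$. The KL divergence of the law of $\xi$ from $N(0,\sigma^2I)$ is at most $d\bar t^2$.*

*(c) One can realize $\xi=W-\frac{\sigma^2}2Au$, where $W\sim N(0,\sigma^2I)$, $A\ge0$ is a random scalar, and*

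$$\mathbb E(A-1)^2\le\min(1,t^2/8),\qquad \mathbb E|\xi-W|^2\le2d\sigma^2\bar t^2 .$$

*Proof.* For $u=0$, take $W=\xi$ and $A=1$. Otherwise put $\omega=u/|u|$. The density of $b_jz_j$ is that of $N(0,\lambda^2I)$ multiplied by $1-\tanh(z\cdot u/2)$. Hence

$$\xi=W^\perp+\lambda(\zeta_1+\dots+\zeta_m)\,\omega .$$

Here $W^\perp$ is Gaussian on $\omega^\perp$ with variance $\sigma^2$ in each direction. The $\zeta_j$ have density $p_t(x)=\phi(x)\{1-\tanh(tx/2)\}$, and all these variables are independent. Note that $|\zeta_j|$ has the law of $|G|$.

Gaussian integration by parts gives $\mathbb E\zeta_j=-ta(t)/2$, which is the formula for the mean. The upper bound on $a$ follows by bounding the Gaussian density. The lower bound follows by restricting to $|G|\le1/(1+t)$. Also,

$$1-a(t)=\mathbb E\tanh^2(tG/2)\le\bar t^2,\qquad |a'(t)|\le\mathbb E\big[|G|\,\mathrm{sech}^2(tG/2)\big]\le\frac C{(1+t)^2}.$$

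Since $DF(u)=a(t)I+ta'(t)\,\omega\omega^\top$, this proves (a).

For (b), we have $\mathbb E|\xi|^2=d\sigma^2+\sigma^2(m-1)(\mathbb E\zeta_1)^2$ and $|\mathbb E\zeta_1|\le\bar t$. The eighth moment bound follows from Minkowski's inequality and $m\lambda\le\sigma\sqrt d$. Bounding KL by the $\chi^2$-divergence gives

$$\mathrm{KL}(p_t\,|\,\phi)\le\mathbb E\tanh^2(tG/2)\le\bar t^2 .\tag{5}$$

Summing over $j$ and using data processing completes (b).

For (c), couple each $\zeta_j$ with a standard normal $G_j$ through their quantiles, independently over $j$. Since $p_t/\phi$ is decreasing, $\delta_j=G_j-\zeta_j\ge0$. Set

$$W=W^\perp+\lambda\sum_jG_j\,\omega,\qquad A=\frac1m\sum_j\frac{2\delta_j}t .$$

Then $\xi=W-\frac{\sigma^2}2Au$. The quantile coupling is optimal, so (F2) and (5) give $\mathbb E\delta_j^2\le2\bar t^2$. This yields the bound on $\xi-W$.

Finally, $p_t(x)/\phi(x+t/2)=e^{t^2/8}/\cosh(tx/2)$. Using $\log\cosh y\ge\max(0,\,y^2/2-y^4/12)$, we obtain

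$$\mathrm{KL}\big(p_t\,|\,N(-t/2,1)\big)=\frac{t^2}8-\mathbb E\log\cosh\frac{tG}2\le\min\Big(\frac{t^2}8,\frac{t^4}{64}\Big).$$

The pair $(\zeta_j,G_j-t/2)$ is also a quantile coupling. By (F2), $\mathbb E(\delta_j-t/2)^2\le\min(t^2/4,t^4/32)$. Multiplying by $4/t^2$ and averaging over $j$ gives the bound on $A$. □

#### A.2.3 Saturation is rare

The next lemma shows that saturated flips pull the chain strongly towards $\bar\theta$. It is a discrete relative of Tanaka's use of an interior ball to bound the local time of a reflected diffusion [19].

**Lemma 3.** *Assume Condition 1, and put $\bar a(x)=\mathbb E\,a(\lambda|v|)$. Then $1-q\le\bar a\le1$ and*

$$\frac{P\rho-\rho}{\sigma^2}\le7d-c\,\frac dh\,q-\frac\alpha4\,\bar a\rho+C\tau\sqrt{\bar a\,(q+\lambda^2\tau^2)\,\rho}.\tag{6}$$

*Proof.* By Lemma 2, $1-q\le\bar a\le1$, and the left-hand side of (6) at $x$ is at most $2d-\mathbb EF(v+\eta)\cdot(x-\bar\theta)$.

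Multiply (4) by $a(\lambda|v|)$ and take expectations. We use $a(\lambda|v|)|v|\ge c\min(1,\lambda|v|)/\lambda$, together with $s/\lambda=d/h$, $f\ge\alpha\rho/4-d$ and $\mathbb E\,\pi(f)\le d$. This gives

$$\mathbb EF(v)\cdot(x-\bar\theta)\ge c\,\frac dh\,q+\frac\alpha4\,\bar a\rho-5d .$$

It remains to bound $\Delta=|\mathbb E[F(v+\eta)-F(v)]|$. By Lemma 2(a),

$$|F(v+\eta)-F(v)-\eta|\le C|\eta|\min(1,\lambda|v|+\lambda|\eta|).$$

Since $\mathbb E\eta=0$, the Cauchy–Schwarz inequality gives $\Delta^2\le C\tau^2(q+\lambda^2\tau^2)$.

We also have $|F(v+\eta)-F(v)|\le Ca(\lambda|v|)|\eta|$. If $\lambda|v|\le1$ or $|\eta|\le|v|/2$, this follows from the bound on $DF$. Otherwise it follows from $|F|\le C/\lambda$ and $a(\lambda|v|)|\eta|\ge c/\lambda$. Hence $\Delta^2\le C\tau^2\bar a$.

At least one of $\bar a$ and $q$ is at least $1/2$. The two bounds therefore combine to give $\Delta^2\le C\tau^2\bar a(q+\lambda^2\tau^2)$, which proves (6). □

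#### A.2.4 The one-step inequality

**Lemma 4.** *Assume Condition 1 and $h\le1$. Let $L\ge1$, $B=C_0dL$ and $V=\min(U,B)$, where $C_0$ is a sufficiently large universal constant. For every $\mu$ with a finite second moment, there is $D\ge0$ with $w(\mu)^2\le D^2\le2\mu(\rho)+2\pi(\rho)$ such that*

$$\begin{aligned}\frac{w(\mu P)^2-w(\mu)^2}{\sigma^2}\le{}&\mu P(V)-\mu(V)-\|\mu P-\pi\|_{TV}^2-\frac\alpha2D^2+\tau D\sqrt{\mu(q)+\lambda^2\tau^2}\\&+\mu\big((q+\lambda\tau)(CMB+\alpha\rho)\big)+CMe^{-2L}\Big(d+\frac{\mu(\rho)}{\sigma^2}\Big).\end{aligned}\tag{7}$$

*Proof.* Draw $X\sim\mu$. Then draw $(f,v,\eta)$ at $X$, put $u=v+\eta$, and draw $(W,A)$ from Lemma 2(c). The conditional law of $W$ is always $N(0,\sigma^2I)$, so $W$ is independent of $(X,f,v,\eta)$.

Let $\nu$ be the law of $X+W$. Let $Y\sim\pi$ be the image of $X+W$ under the optimal transport map, and put $D^2=\mathbb E|X-Y|^2$. The stated bounds on $D$ are immediate. Since $Y$ is a function of $(X,W)$, the function $f$ is independent of $(X,Y)$. Given $(X,Y)$, the noise $\eta$ has mean zero and second moment at most $\tau^2$.

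Put $p=\mu(q)+\lambda\tau$ and $r=e^{-2L}(d+\mu(\rho)/\sigma^2)$. By Lemma 2(c),

$$\mathbb E\big[|A-1|\,\big|\,X\big]\le\mathbb E[\bar t\,|\,X]\le q(X)+\lambda\tau,\qquad \mathbb E(A-1)^2\le\min\{1,\ \mu(q)+\lambda^2\tau^2\}.\tag{8}$$

We also use the wide Gaussian density $\gamma$ of $N(\bar\theta,\ell^2I)$, where $\ell=\sigma e^L$. Both $\nu(\rho)/\ell^2$ and $\mu P(\rho)/\ell^2$ are at most $Cr$.

*Step 1: transport.* We have the identity

$$|X+\xi-Y|^2=|X+W-Y|^2-\sigma^2A\,u\cdot(X-Y)+|\xi|^2-|W|^2 .$$

Taking expectations, and using (F3) and Lemma 2(b), gives

$$\frac{w(\mu P)^2-w(\mu)^2}{\sigma^2}\le H(\pi)-H(\nu)-\mathbb E[A\,u\cdot(X-Y)]+dp.\tag{9}$$

*Step 2: convexity.* Because $A\ge0$, we have pointwise

$$A\,v\cdot(X-Y)\ge A\Big\{f(X)-f(Y)+\frac\alpha2|X-Y|^2\Big\}.$$

We treat the three terms in turn.

For fixed $x$, the inequality $f\le MU$ implies $\min(f(x),MB)\ge f(x)\min(1,B/U(x))$. The right-hand side has mean $V(x)$. Thus

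$$\mathbb E[Af(X)]\ge\mathbb E[A\min(f(X),MB)]\ge\mu(V)-MBp .$$

Next, $y_+^2\le8e^{y/2}$ and Lemma 1 give $\mathbb E(U(Y)-B)_+^2\le8\cdot2^de^{-B/2}\le e^{-4L}$. With (8), this yields $\mathbb E[|A-1|U(Y)]\le Bp+r$. Hence

$$\mathbb E[Af(Y)]\le\pi(U)+M(Bp+r).$$

For the third term, use $|X-Y|^2\le2\rho(X)+2\rho(Y)$ and $\alpha\rho(Y)\le4U(Y)+4d$. We obtain

$$\frac\alpha2\mathbb E[A|X-Y|^2]\ge\frac\alpha2D^2-\alpha\,\mu\big((q+\lambda\tau)\rho\big)-C(Bp+r).$$

Finally, $\mathbb E[\eta\cdot(X-Y)]=0$. So (8) and the Cauchy–Schwarz inequality give

$$\big|\mathbb E[A\,\eta\cdot(X-Y)]\big|=\big|\mathbb E[(A-1)\,\eta\cdot(X-Y)]\big|\le\tau D\sqrt{\mu(q)+\lambda^2\tau^2}.$$

*Step 3: replacing $H(\nu)$ by $H(\mu P)$.* We use a continuity argument for entropy in the spirit of [15], together with Hamilton's gradient estimate [6], whose short proof we recall. Put $c_\sigma=(2\pi\sigma^2)^{-d/2}$ and $\chi=\sqrt{2\log(c_\sigma/\nu)}$. Let $\mathbb E_y$ denote expectation given $X+W=y$. Then

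$$\nabla\log\nu(y)=\frac{\mathbb E_y[X-y]}{\sigma^2},\qquad \mathbb E_y\,e^{|X-y|^2/2\sigma^2}=\frac{c_\sigma}{\nu(y)} .$$

Jensen's inequality gives $|\nabla\log\nu|\le\chi/\sigma$, so $\chi$ is $1/\sigma$-Lipschitz. In particular, $\log\nu$ grows at most quadratically. With $J=|\xi-W|/\sigma$,

$$\log\nu(X+\xi)-\log\nu(X+W)\le\chi(X+W)\,J\le\sqrt{2B}\,J+\frac{J^2}2+\Big(\frac{\chi(X+W)^2}2-B\Big)_+ .$$

Lemma 2(c) gives $\mathbb EJ\le\sqrt{2d}\,p$ and $\mathbb EJ^2\le2dp$. Moreover,

$$\frac{\chi^2}2=\log\frac\gamma\nu+dL+\frac\rho{2\ell^2}.$$

Since $y_+\le e^y$, the positive part above has expectation at most $e^{dL-B}+\nu(\rho)/2\ell^2\le Cr$.

By Lemma 2(b) and convexity of KL, $\mathrm{KL}(\mu P\,|\,\nu)\le dp$. Therefore

$$H(\mu P)-H(\nu)=\mathrm{KL}(\mu P\,|\,\nu)+\mathbb E[\log\nu(X+\xi)-\log\nu(X+W)]\le C(Bp+r).$$

*Step 4: the truncated free energy.* Let $\delta=e^{-B}(2\pi\ell^2)^{d/2}/Z$. By Lemma 1, $\delta\le e^{-B}(Ce^L)^d\le e^{-2L}$. Let $\tilde\pi=(\pi+\delta\gamma)/(1+\delta)$. Since $e^{-V}\le e^{-U}+e^{-B}$,

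$$Z^{-1}e^{-V-\rho/2\ell^2}\le(1+\delta)\,\tilde\pi .$$

Using Pinsker's inequality and $\|\tilde\pi-\pi\|_{TV}\le\delta$, we get

$$H(\mu P)+\mu P(V)+\log Z\ge\mathrm{KL}(\mu P\,|\,\tilde\pi)-\delta-\frac{\mu P(\rho)}{2\ell^2}\ge\|\mu P-\pi\|_{TV}^2-Cr .$$

Insert Steps 2–4 into (9) and use $H(\pi)+\pi(U)=-\log Z$. This gives (7). □

#### A.2.5 Proof of Theorem 2

Take $\alpha=0$. We may assume

$$h\le1/2,\qquad T\sigma^2\ge R^2,\qquad h\tau^2T\sigma^2\le1,$$

since otherwise the claimed bound exceeds one. As $R\ge s$, these inequalities imply $1/T\le h^2$ and $\lambda^2\tau^2\le h$.

Apply Young's inequality to the last term of (6), with $\bar a\le1$. This gives

$$\frac{P\rho-\rho}{\sigma^2}\le Cd-c\,\frac dh\,q+C\,\frac{h\tau^2}d\,\rho\le Cd-c\,\frac dh\,q+\frac{C\rho}{T\sigma^2}.$$

Note that $\mu_0(\rho)+\pi(\rho)=R^2\le T\sigma^2$. Grönwall's inequality gives $\mu_k(\rho)\le CdT\sigma^2$ for $k\le T$. Summing the last display along the chain then gives

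$$\frac1T\sum_{k<T}\mu_k(q)\le Ch .$$

Now apply Lemma 4 to $\mu_0,\dots,\mu_{T-1}$ with $L=\log T$, which is at least $1$ because $T\ge4$. At each step $D^2\le CdT\sigma^2$. The terms in $w^2$ and $V$ telescope, with $w(\mu_0)=R$ and $0\le V\le B$. Averaging over $k$, and using concavity of the square root, we obtain

$$\frac1T\sum_{k=1}^T\|\mu_k-\pi\|_{TV}^2\le\frac{R^2}{T\sigma^2}+\frac BT+C\tau\sqrt{hdT\sigma^2}+CMB(h+\lambda\tau)+\frac{CMd}T .$$

The theorem follows from $B=C_0d\log T$, $\lambda\tau=hs\tau/d$ and $1/T\le h$. □

#### A.2.6 Proof of Theorem 3

The bound $\alpha s^2\le2$ and the smallness of $(1+\kappa)h$ give

$$\alpha\sigma^2\le2h^2,\qquad \lambda^2\tau^2\le2\kappa h^2\le h,\qquad \lambda\tau\le(1+\kappa)h.\tag{10}$$

*Step 1: a Lyapunov function.* The last term of (6) is at most $\frac\alpha8\bar a\rho+C\kappa d(q+\lambda^2\tau^2)$. Since $\kappa h$ is small and $\bar a\ge1-q$,

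$$\frac{P\rho-\rho}{\sigma^2}\le Cd-c\,\frac dh\,q-\frac\alpha8(1-q)\rho .$$

By Lemma 2(b), the increment of $\rho$ has second moment at most $C(d\sigma^2\rho+d^2\sigma^4)$. Hence

$$\frac{P\rho^2-\rho^2}{\sigma^2}\le\rho\Big\{Cd-2c\,\frac dh\,q-\frac\alpha4(1-q)\rho\Big\}+Cd^2\sigma^2\le-c\,\frac dh\,q\rho+\frac{Cd^2}\alpha .$$

For the last inequality, write $Cd=Cdq+Cd(1-q)$. The first part is absorbed because $h$ is small. For the second, maximize $\rho(Cd-\alpha\rho/4)$ over $\rho$.

Put $\Gamma=\rho+\alpha\rho^2/d$ and $\Xi=\frac qh(d+\alpha\rho)+\alpha\rho$. The two drift inequalities combine to give

$$\frac{P\Gamma-\Gamma}{\sigma^2}\le Cd-c\,\Xi.\tag{11}$$

*Step 2: ergodicity.* The kernel has a positive density, so it is irreducible and aperiodic. For $x$ in a compact set, $|v|\le M\sup_{|y-x|\le1}U(y)$ is bounded, and $|\eta|\le2\tau$ with probability at least $3/4$. When $|u|\le K$, the density of each $b_jz_j$ is at least $e^{-K|z|}$ times a fixed Gaussian density. Compact sets are therefore small. By (11) and (F4), $\pi_\sigma$ exists and is unique, and $\mu_k\to\pi_\sigma$ in total variation.

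*Step 3: the error recursion.* Apply Lemma 4 with $L=\log(1/(\alpha\sigma^2))\ge1$. We have

$$\tau D\sqrt{\mu(q)+\lambda^2\tau^2}\le\frac\alpha4D^2+\kappa d\,\{\mu(q)+h\}.$$

By (10), the second term here and the whole second line of (7) are at most $C\mathcal E\{d+\mu(\Xi)\}$. Define

$$\Psi_k=w(\mu_k)^2+\sigma^2\{B-\mu_k(V)\}+C_1\mathcal E\,\mu_k(\Gamma),$$

which is finite and nonnegative. For a large enough universal $C_1$, (11) cancels the term in $\Xi$. Since $D\ge w(\mu_k)$, we obtain

$$\frac{\Psi_{k+1}-\Psi_k}{\sigma^2}\le-\frac\alpha4w(\mu_k)^2-\|\mu_{k+1}-\pi\|_{TV}^2+Cd\,\mathcal E.\tag{12}$$

Average (12) over $k<T$ and let $T\to\infty$. Step 2 and the lower semicontinuity of $\mathcal W_2$ give (2).

*Step 4: finite time.* If $\alpha|\theta^{(0)}-\theta_*|^2\le d$, then $\mu_0(\rho)\le w(\mu_0)^2\le6d/\alpha$. By (11), $\mu_k(\Gamma)\le C(d/\alpha)(1+\alpha\sigma^2T)$ for $k\le T$. By (10), $\sigma^2B\le C\mathcal Ed/\alpha$. Hence

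$$\Psi_k-w(\mu_k)^2\le C\mathcal E\,\frac d\alpha\,(1+\alpha\sigma^2T)\qquad(k\le T).$$

So (12) implies

$$\Psi_{k+1}\le\Big(1-\frac{\alpha\sigma^2}4\Big)\Psi_k+C\sigma^2d\,\mathcal E\,(1+\alpha\sigma^2T).$$

Iterating this inequality gives (3). □

#### A.2.7 Proof of Proposition 1

Let $\omega_\varphi=(\cos\varphi,\sin\varphi)$, and consider

$$U_\Lambda(x)=\frac{|x|^2}2+\int_{-\pi}^{\pi}e^{\Lambda(2+\cos\varphi)}\,(x\cdot\omega_\varphi-1)_+\,d\varphi .$$

This potential is continuously differentiable and $1$-strongly convex. As $\Lambda\to\infty$, the target converges, in total variation and with its moments, to the standard normal law $\pi_\infty$ restricted to the unit disc. The coordinates of $\pi_\infty$ have variance about $0.23$, so $s\ge1/3$ for large $\Lambda$.

*Step 1: the limiting chain.* Let $O=\{|x|>1\}$. Take $x\in O$ with polar angle $\vartheta\in(-\pi,\pi)$. As $\Lambda\to\infty$, $|\nabla U_\Lambda(x)|\to\infty$. The direction of the gradient tends to the unit vector $\omega(x)$ that has the largest first coordinate subject to $x\cdot\omega\ge1$. This vector is $x/|x|$ rotated towards $(1,0)$ by the angle

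$$\beta(x)=\min\{|\vartheta|,\ \arccos(1/|x|)\}.$$

The kernels therefore converge in total variation, for almost every $x$, to a kernel $P_\infty$. Inside the disc, $P_\infty$ uses the gradient $x$. On $O$, its increment has mean $-c_0\sigma\omega(x)$, where $c_0=2/\sqrt\pi$. There $\xi/\sigma$ has a density that is fixed up to rotation and positive on $\{y:y\cdot\omega(x)<0\}$.

Fix a small $\sigma$. The invariant laws for $U_\Lambda$ have densities at most $C/\sigma^2$. By Theorem 3, they also have uniformly bounded second moments. Along a subsequence, these densities converge weakly-* in $L^\infty$ to a probability density $\mu$ with a finite second moment. By tightness and the convergence of the kernels, $\mu P_\infty=\mu$.

It now suffices to show that $|\mu(g)-\pi_\infty(g)|\ge c\sqrt\sigma$ for one of two fixed bounded Lipschitz functions $g$.

*Step 2: the mass outside the disc.* Since $x\cdot\omega(x)\ge1$ on $O$, the mean increment of $|x|^2$ is at most $C\sigma^2-2c_0\sigma\mathbf 1_O$. Stationarity gives $\mu(O)\le C\sigma$.

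Let $r(x)=(|x|-1)_+$. On $O$, the mean increment of $r^2$ is at most $-2c_0\sigma r/|x|+C\sigma^2$. For a stationary step from $X$ to $X'$, Hölder's inequality gives

$$\mathbb E[r(X')^2;\,X\notin O]\le\mathbb E[|\xi|^2;\,X'\in O]\le C\sigma^2\mu(O)^{3/4}.$$

Stationarity therefore yields

$$\mu(r/|x|)\le C\sigma^{7/4}.\tag{13}$$

Let $\mathcal L=\Delta-x\cdot\nabla$, and fix a smooth compactly supported function $\phi$. By Taylor expansion, $P_\infty\phi-\phi$ equals $\frac{\sigma^2}2\mathcal L\phi+O(\sigma^3)$ in the disc. Outside the disc it equals $-c_0\sigma\,\omega\cdot\nabla\phi+O(\sigma^2)$. Hence

$$\mu(\mathcal L\phi)=\frac{2c_0}\sigma\,\mu(\mathbf 1_O\,\omega\cdot\nabla\phi)+O(\sigma).\tag{14}$$

We apply this to $\phi_1=x_2^2$ and $\phi_2=x_1(3-|x|^2)$, each multiplied by a fixed smooth cutoff that equals one on $\{|x|\le2\}$.

*Step 3: enough mass lies at depth $\sigma$.* We have $\pi_\infty(\mathcal L\phi_1)=2-2\pi_\infty(x_2^2)\ge1$. If $\mu(\mathcal L\phi_1)\le1/2$, we are done with $g=\mathcal L\phi_1$.

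Otherwise, (14) and $|\nabla\phi_1|\le C\min(1,|x_2|)$ give $\mu(\mathbf 1_O\min(1,|x_2|))\ge c\sigma$. Since $\mu(O)\le C\sigma$, there is a universal $c_1>0$ such that

$$\mu\big(O\cap\{|x_2|\ge2c_1\}\big)\ge c\sigma .$$

Let $E=\{r\ge\sigma,\ |x_2|\ge c_1\}$. Take $x$ with $0<r(x)<\sigma$ and $|x_2|\ge2c_1$. With probability at least $c$, the first step from $x$ lands within $\sigma/2$ of $x-3\sigma\omega(x)$, and so inside the disc. With conditional probability at least $c$, the second step lands within $\sigma/2$ of $x+2\sigma x/|x|$, and so in $E$. The remaining points of $O\cap\{|x_2|\ge2c_1\}$ already belong to $E$. Since $\mu P_\infty^2=\mu$, it follows that $\mu(E)\ge c\sigma$.

*Step 4: the tangential push.* For $1<|x|\le3/2$, a computation in polar coordinates gives

$$\omega\cdot\nabla\phi_2=(3-|x|^2)\,|\sin\vartheta|\sin\beta+3(1-|x|^2)\cos\vartheta\cos\beta .$$

The first term is nonnegative, and is at least $c\sqrt\sigma$ on $E$. For $|x|>3/2$, we have $r/|x|\ge1/3$ and $|\nabla\phi_2|\le C$. So, almost everywhere on $O$,

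$$\omega\cdot\nabla\phi_2\ge c\sqrt\sigma\,\mathbf 1_E-Cr/|x| .$$

By (13), (14) and Step 3, $\mu(\mathcal L\phi_2)\ge c\sqrt\sigma-C\sigma^{3/4}$. On the other hand, $\pi_\infty(\mathcal L\phi_2)=0$, because the normal derivative of $\phi_2$ vanishes on the unit circle. For small $\sigma$, the function $g=\mathcal L\phi_2$ completes the proof. □

#### A.2.8 Proof of Proposition 2

We adapt the sign-guessing argument used for non-smooth optimization in [2]. For $b\in\{-1,1\}^d$, let

$$U_b(\theta)=\frac{|\theta|^2}2+\Lambda\max_j(-b_j\theta_j)_+ .$$

As $\Lambda\to\infty$, the target $\pi_b$ converges, with its moments, to a product of half-normal laws with signs $b$. Fix $\Lambda$ so large that

$$s\ge\tfrac12,\qquad \pi_b(b\cdot\theta)\ge\tfrac34d,\qquad \pi_b(|\theta|^2)\le1.1\,d .$$

By the accuracy assumption, the output $\hat\theta$ satisfies $\mathbb E[b\cdot\hat\theta]\ge d/2$ and $\mathbb E|\hat\theta|^2\le2d$ for every $b$.

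Now draw $b$ uniformly. To answer a query at $\theta$, inspect the signs $b_j$ with $\theta_j\ne0$ in decreasing order of $|\theta_j|$, breaking ties by index. Stop at the first $j$ with $b_j\theta_j<0$. The inspected signs determine $U_b(\theta)$ and a subgradient.

Each sign inspected for the first time ends the search with probability $1/2$. So the set $I$ of signs inspected during all $T$ queries has $\mathbb E|I|\le2T$. Given the inspected signs and the randomness of the algorithm, the other signs are still uniform. Therefore

$$\frac d2\le\mathbb E[b\cdot\hat\theta]=\mathbb E\sum_{j\in I}b_j\hat\theta_j\le\sqrt{\mathbb E|I|\;\mathbb E|\hat\theta|^2}\le2\sqrt{Td},$$

which gives $T\ge d/16$. □
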